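# Non-convergence of Asynchronous Categorical TD for the Cross-entropy Loss via Parametric Resonance

Claude

*Autonomous unpublished manuscript*

## Abstract

The C51 algorithm learns return distributions by gradient steps on a softmax cross-entropy loss. Its classical analysis replaces these steps by a mixture update, which evaluates any policy correctly under any asynchronous Robbins–Monro schedule. Rowland et al. (2018) asked whether this guarantee holds for the gradient update itself. We show that it holds with two atoms and fails with every larger number of atoms. The counterexample is tabular, has no maximization over actions, and uses one stepsize sequence for all states. States are sampled independently from a distribution that oscillates while staying arbitrarily close to uniform. For every Robbins–Monro sequence and every initialization, the predictions almost surely fail to converge. With three atoms, even their means fail to converge to the true values. The same example converges whenever the sampling distribution changes by a vanishing fraction of the stepsize per iteration.

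## 1 Introduction

Value functions in deep reinforcement learning are often trained by classification. The standard example is C51 (Bellemare et al., 2017), which represents the law of the return as a softmax over a grid of atoms and fits it to a bootstrapped target. Experiments attribute much of the benefit of such methods to the cross-entropy loss itself (Farebrother et al., 2024).

The tabular theory is well developed for a different rule, the *mixture update*
$$p_{t+1}(x_t)=(1-\alpha_t)\,p_t(x_t)+\alpha_t\,\hat q_t,$$
where $p_t(x_t)$ is the prediction at the sampled state and $\hat q_t$ is its target. Rowland et al. (2018) establish two properties:

1. A *unique limit*. The projected distributional Bellman operator is a contraction, with fixed point $p^*$.
2. *Insensitivity to the schedule*. The predictions converge to $p^*$ almost surely, in whatever order the states are visited, if the stepsizes of each state satisfy the Robbins–Monro conditions.

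The second property is shared by ordinary temporal-difference (TD) learning (Tsitsiklis, 1994). It matters because update frequencies change during training, for instance with the behavior policy or the contents of a replay buffer.

Its proof relies on the monotonicity of the mixture update, which a gradient step on the logits does not share. The softmax Jacobian moves different components of a prediction at different speeds, and these components differ from state to state. Rowland et al. (2018) explicitly left the gradient update open. Later work proves convergence for a preconditioned version (Kastner et al., 2025) and for a related cross-entropy algorithm with synchronous updates (Thakoor et al., 2022). We address the question under its original hypotheses:

> *Does tabular C51 evaluate a fixed policy correctly under every asynchronous Robbins–Monro schedule?*

We prove the following.

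⋆ The answer is yes with two atoms. It is also yes, for any number of atoms, when the process has no cycles.

⋆ For every number of atoms $K\ge3$, the answer is no. An arbitrarily small oscillation in the sampling weight of a single state prevents convergence, with probability one and from every initialization.

⋆ For $K=3$, the failure reaches the expected returns, which ordinary TD learning estimates consistently from the same samples.

⋆ On our example we identify the critical order of the drift. With stepsize $\beta_t$, changes of $\varepsilon\beta_t$ per iteration in the sampling distribution can prevent convergence, while changes of $o(\beta_t)$ cannot.

## 2 Categorical TD for the Cross-entropy Loss

A fixed policy in a finite Markov decision process induces a Markov reward process with discount $\gamma\in[0,1)$. We write $\mathcal X$ for its nonterminal states. A transition from $x$ produces a reward $r$ and a next state $x'\in\mathcal X\cup\{\bot\}$, where $\bot$ is absorbing with zero reward.

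We normalize the atoms to $z=(0,1,\dots,K-1)$. Let $C_r$ be the column-stochastic matrix whose $j$-th column is obtained by clipping $r+\gamma z_j$ to $[0,K-1]$ and splitting a unit mass between the two neighboring atoms so as to preserve the mean. The projected Bellman operator is
$$(\mathcal Tp)(x)=\mathbb E\,[\,C_r\,p(x')\mid x\,],\qquad p(\bot)=e_1 .$$
It is a $\sqrt\gamma$-contraction in the supremum Cramér metric (Rowland et al., 2018), and we denote its fixed point by $p^*$.

The algorithm stores logits $\theta_t(x)\in\mathbb R^K$ and predicts $p_t(x)=\mathrm{softmax}(\theta_t(x))$. Given a transition $(x_t,r_t,x_t')$, it takes one gradient step on the cross-entropy with the target held fixed:
$$\theta_{t+1}(x_t)=\theta_t(x_t)+\alpha_t\big(C_{r_t}p_t(x_t')-p_t(x_t)\big). \tag{C51}$$
The other states are unchanged.

### 2.1 Blanket Assumptions

The update preserves the sum of the logits at each state, so we take this sum to be zero. Our stepsize condition is that of Theorem 1 of Rowland et al. (2018).

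**Assumption 2.1 (Asynchronous Robbins–Monro schedule).** The state $x_t$ and the stepsize $\alpha_t\ge0$ are chosen before the transition. Given these and the past, $(r_t,x'_t)$ is a transition from $x_t$. For some constant $C$ and every $x\in\mathcal X$, the numbers $\alpha_t(x)=\alpha_t\mathbb 1\{x_t=x\}$ almost surely satisfy
$$\sum_t\alpha_t(x)=\infty,\qquad \sum_t\alpha_t(x)^2\le C .$$

Our counterexample needs only a special case, which we call *independent sampling*. Here $\alpha_t=\beta_t$ is a deterministic positive sequence with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. The transitions are independent, and $x_t$ has a deterministic law $d_t$ with $\inf_{t,x}d_t(x)>0$.

### 2.2 Convergence Guarantees

We begin with two cases in which the schedule is irrelevant.

**Theorem 2.2.** Let Assumption 2.1 hold. From every initialization, the iterates of (C51) satisfy $p_t\to p^*$ almost surely in each of the following cases.

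1. **Two atoms.** $K=2$.
2. **No cycles.** The transition graph on $\mathcal X$ has no cycles or self-loops.

A counterexample therefore needs a cycle and at least three atoms. Section 3 shows that these suffice.

### 2.3 Stability under Asynchronous Updates

Let $J(p)=\mathrm{diag}(p)-pp^\top$ be the softmax Jacobian, and put $J_x=J(p^*(x))$. Suppose that $p^*$ has positive entries on $\mathcal X$, and that state $x$ is updated at rate $a_x(\tau)$ in continuous time. To first order, the logit error $y$ then follows
$$\dot y(x)=a_x(\tau)\Big(\mathbb E\,[\,C_rJ_{x'}y(x')\mid x\,]-J_xy(x)\Big),\qquad y(\bot)=0. \tag{1}$$
For periodic rates, we call (1) *unstable* if its solution map over one period has an eigenvalue of modulus greater than one.

Stability for each constant choice of rates does not imply stability for varying rates. A Lyapunov function for constant rates typically weights state $x$ by $1/a_x$, so it can increase when the rates change. If the changes keep in step with an oscillation of the error, these increases accumulate. This is the classical phenomenon of parametric resonance (Yakubovich and Starzhinskii, 1975).

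## 3 Instability with Three or More Atoms

Fix $K\ge3$. Let $b\ge1$, let $1/h\geq 2$ be an integer, and put $M=h^{-3}$. Define the probability vectors
$$p_A=\mu\mathbf 1+\tfrac hK e_1,\qquad p_B=\mu\mathbf 1+\tfrac hK e_K,\qquad \mu=\tfrac1K\big(1-\tfrac hK\big),$$
$$\nu_A=p_B+\tfrac1K(e_1-e_K),\qquad \nu_B=p_A+\tfrac1K(e_K-e_1).$$
The smallest entry of $\nu_A$ and of $\nu_B$ is $h/K-h/K^2>0$.

The *ring* has nonterminal states $0,1,\dots,2M$ and the following transitions.

- State $0$ moves to $2M$ with probability $h/b$, and otherwise stays in place.
- State $1$ terminates with probability $h$, paying an atom drawn from $\nu_A$. Otherwise it moves to $0$.
- State $M+1$ terminates with probability $h$, paying an atom drawn from $\nu_B$. Otherwise it moves to $M$.
- Every other state $m$ moves to $m-1$.

All other rewards are zero, and no target is ever clipped.

### 3.1 The Unstable Regime

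**Theorem 3.1.** For every $K\ge3$ and $\varepsilon\in(0,1/4]$, there are a ring and $\gamma_0<1$ such that each $\gamma\in[\gamma_0,1)$ admits a $\delta>0$ with the following property. For every Robbins–Monro sequence $(\beta_t)$, there are sampling distributions satisfying
$$d_t(x)\ge(1-\varepsilon)\,d_t(x')\ \text{ for all }x,x'\in\mathcal X,\qquad \|d_{t+1}-d_t\|_1\le\varepsilon\beta_t, \tag{2}$$
under which (C51) with independent sampling satisfies the following, almost surely and from every initialization.

1. **Persistent error.** $\limsup_t\|p_t-p^*\|\ge\delta$.
2. **No limit.** The sequence $(p_t)$ does not converge.
3. **Inconsistent values.** If $K=3$, then at some state $x$ the estimate $z^\top p_t(x)$ does not converge to the expected return from $x$.

Together with Theorem 2.2, this shows that the policy evaluation theorem of Rowland et al. (2018) extends to the gradient update if and only if $K=2$. Their formulation treats $\bot$ as an ordinary state with its own learned prediction. Part 1 also holds under that convention, as we verify after Lemma C.7.

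The construction can be understood as follows. An error travels around the ring as a wave and loses little amplitude on each lap. We vary the sampling weight of state $0$ at twice the frequency of this wave. The variation amplifies the wave, but it also couples the wave to its third harmonic. With two atoms, the harmonics circulate in step with the wave and the variation merely reshapes it. With three or more atoms, the Jacobians on the two halves of the ring do not commute, which puts the harmonics out of step. The amplification then stays in the original wave and outweighs its losses. Appendix C gives the proof.

### 3.2 The Stable Regime

The next result shows that the failure is caused by the speed at which the sampling distribution changes.

**Theorem 3.2.** Consider the ring and a discount factor from Theorem 3.1, under independent sampling with $\|d_{t+1}-d_t\|_1=o(\beta_t)$. From every initialization, the iterates of (C51) satisfy $p_t\to p^*$ almost surely.

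In particular, the algorithm converges if we freeze the sampling distribution at any one of the values $d_t$ in Theorem 3.1. The drift in (2) is thus of the smallest order that can cause failure on this process.

## 4 Conclusion

Tabular C51 does not inherit the tolerance of TD learning to asynchronous updates. With three or more atoms, a nearly uniform schedule can prevent it from evaluating a fixed policy. Any general convergence theorem for the gradient update must therefore assume more than the Robbins–Monro conditions.

Our example has many states and a discount close to one, and we do not quantify $\delta$. The statement about expected returns is proved only for three atoms. We make no claim about how often the effect arises in practice.

# Supplemental Material

## A Additional Related Work

**Categorical TD learning.** Finite-time bounds are available for updates that act linearly on the predicted distribution (Peng et al., 2025; Kaya and Hashemi, 2026). The closest results on softmax updates are those of Kastner et al. (2025), who analyze a preconditioned gradient, and Thakoor et al. (2022), who use a relative-entropy Lyapunov function to learn discounted visitation distributions. We study the unmodified gradient under asynchronous schedules.

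**Counterexamples in reinforcement learning.** TD learning can diverge when states share parameters (Tsitsiklis and Van Roy, 1997). Tabular Monte Carlo control can fail through the interaction of update frequencies with greedy policy changes (Chen, 2026; Oliviers and Vinnicombe, 2026). Our example has neither shared parameters nor policy changes. That asynchrony can destabilize a convergent linear iteration goes back to Chazan and Miranker (1969). Borkar (1998) relates asynchronous stochastic approximation to differential equations with varying rates.

**Techniques.** Our positive results use two Lyapunov functions, the cross-entropy loss and the squared distance from the logits to a comparator. Both are used for multiclass SGD with fixed labels by Emmanouilidis et al. (2026), the second following Wu et al. (2024). Our instability proof uses Hill's method of expanding a solution in harmonics (see Yakubovich and Starzhinskii, 1975). Avoidance of unstable equilibria is classical for autonomous stochastic approximation (Pemantle, 1990; Brandière and Duflo, 1996). We give a direct proof for the periodic case.

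## B Proofs for the Convergence Guarantees

### B.1 Notation

Put $F_t=\mathcal Tp_t-p_t$, which is uniformly bounded. Unmarked norms are Euclidean or operator norms.

### B.2 Preparatory Lemmas

**Lemma B.1 (Removing the noise).** Let $\bar\alpha_t(x)=\alpha_t(x)$ under Assumption 2.1, or $\bar\alpha_t(x)=\beta_td_t(x)$ under independent sampling. Almost surely, there is a sequence $\tilde\theta_t$ with $\tilde\theta_t-\theta_t\to0$ and
$$\tilde\theta_{t+1}(x)=\tilde\theta_t(x)+\bar\alpha_t(x)F_t(x).$$

*Proof.* The vectors $\xi_t(x)=\theta_{t+1}(x)-\theta_t(x)-\bar\alpha_t(x)F_t(x)$ are martingale differences of norm $O(\alpha_t)$. Their partial sums are bounded in $L^2$, so they converge almost surely. Take $\tilde\theta_t=\theta_t+\sum_{l\ge t}\xi_l$. ∎

**Lemma B.2 (Drift).** Let $\eta_t\ge0$ with $\sum\eta_t=\infty$, and let $c>0$. Suppose that, for all large $t$, a real sequence satisfies $L_{t+1}\le L_t-c\eta_t$ when $L_t>R$, and $L_{t+1}\le R+o(1)$ when $L_t\le R$. Then $\limsup L_t\le R$.

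*Proof.* The first condition forces infinitely many visits to $(-\infty,R]$. Each excursion above $R$ starts at height at most $R+o(1)$ and is nonincreasing. ∎

### Proof of Theorem 2.2

*Two atoms.* Fix $x$. Let $q_t$ be the second coordinate of $(\mathcal Tp_t)(x)$, and let $L_t=\tilde\theta_{t,2}(x)-\tilde\theta_{t,1}(x)$. Then
$$L_{t+1}=L_t+2\alpha_t(x)\Big(q_t-\frac1{1+e^{-L_t}}+o(1)\Big).$$
Lemma B.2 applies to every $R$ with $(1+e^{-R})^{-1}>\limsup q_t$. Hence $\limsup p_{t,2}(x)\le\limsup q_t$. By symmetry, $\liminf p_{t,2}(x)\ge\liminf q_t$.

The second coordinate of $C_rp$ is affine in $p_2$, with slope in $[0,\gamma]$. Therefore $D=\max_x\limsup_t|p_{t,2}(x)-p_2^*(x)|$ satisfies $D\le\gamma D$, and $D=0$.

*No cycles.* By induction, suppose that the predictions converge to $p^*$ at all successors of $x$. Then $F_t(x)=p^*(x)-\tilde p_t+o(1)$, where $\tilde p_t=\mathrm{softmax}(\tilde\theta_t(x))$.

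Put $L_t=\mathrm{KL}(p^*(x)\,\|\,\tilde p_t)$. As a function of the logits, it has gradient $\tilde p_t-p^*(x)$ and Hessian at most $I$. Thus
$$L_{t+1}\le L_t-\alpha_t(x)\big(\|\tilde p_t-p^*(x)\|^2+o(1)\big).$$
The function $\mathrm{KL}(p^*(x)\,\|\,\cdot)$ is continuous at $p^*(x)$. So for each $R>0$, the squared norm is bounded away from zero when $L_t>R$. Lemma B.2 gives $L_t\to0$, and Pinsker's inequality completes the induction. ∎

## C Proofs for the Ring

### C.1 Notation

Let $P$ be the transition matrix among the nonterminal states. Its spectral radius is less than one. Let $H$ be the space of zero-sum vectors in $\mathbb R^K$, and define
$$w_A=e_1-\tfrac1K\mathbf 1,\quad w_B=e_K-\tfrac1K\mathbf 1,\quad S_\bullet=w_\bullet w_\bullet^\top,\quad N_\bullet=(I+hS_\bullet)^{-1}\qquad(\bullet\in\{A,B\}).$$
Both vectors have squared norm $1-1/K$. The cosine of their angle is $-\chi$, where $\chi=1/(K-1)\in(0,1)$. They span a plane that is invariant under $S_A$ and $S_B$. In Lemmas C.2–C.5 we restrict all matrices to this plane, and identify its complexification with $\mathbb C^2$ through a real orthonormal basis.

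We use the rates
$$a_0(\tau)=\frac1{1+\varepsilon\cos\Omega\tau},\qquad a_m(\tau)=1\quad(m\ge1). \tag{3}$$
We first work at $\gamma=1$, where $C_0=I$. The parameters are chosen in the order $b$, then $h$ and $\Omega$, then $\gamma_0$, then $\delta$.

### C.2 Preparatory Lemmas

**Lemma C.1 (Fixed point).** At $\gamma=1$, the unique fixed point equals $p_A$ on states $1,\dots,M$ and $p_B$ on the other nonterminal states. On $H$, we have $J(p_\bullet)=\mu(I+hS_\bullet)$.

*Proof.* The fixed-point equations reduce to $p_A=(1-h)p_B+h\nu_A$ and $p_B=(1-h)p_A+h\nu_B$, which hold by definition. Uniqueness follows from the invertibility of $I-P$. For $v\in H$ we have $p_A^\top v=hv_1/K$, so
$$J(p_A)v=\mu v+\tfrac hKv_1(e_1-p_A)=\mu v+\mu h\,v_1w_A .$$
Since $v_1=w_A^\top v$, this is the claim for $p_A$. The same computation applies to $p_B$. ∎

Set $v_m=J_my(m)$, rescale time by $\sigma=\mu h^2\tau$, and write $\Omega=2\mu h^2\omega$. With primes denoting derivatives in $\sigma$, equation (1) becomes
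$$h^2N_\bullet\,v_m'=P(m,m-1)\,v_{m-1}-v_m\qquad(1\le m\le 2M), \tag{4}$$
$$bh\,(1+\varepsilon\cos2\omega\sigma)\,N_B\,v_0'=v_{2M}-v_0 . \tag{5}$$
In (4), $\bullet=A$ for $m\le M$ and $\bullet=B$ otherwise.

For an input $v_0=e^{\zeta\sigma}c$, equations (4) have an exponential solution with $v_{2M}=G(\zeta)v_0$, where
$$G(\zeta)=(1-h)^2\,(I+h^2\zeta N_B)^{-M}(I+h^2\zeta N_A)^{-M}.$$
For $\zeta$ in any bounded set, the function $\frac\zeta hI-h^{-3}\log(I+h^2\zeta N_\bullet)$ extends holomorphically to $h=0$, with value $\zeta S_\bullet$. Consequently
$$G(\zeta)=e^{-2\zeta/h}\,U_h(\zeta),\qquad U_0(\zeta)=e^{\zeta S_B}e^{\zeta S_A}, \tag{6}$$
where $U_h(\zeta)$ is jointly holomorphic near $h=0$. For imaginary $\zeta$, the matrix $U_0(\zeta)$ is unitary.

The next lemma is where the third atom is needed.

**Lemma C.2 (A frequency with no resonant harmonics).** There are $\omega_0>0$ and a simple eigenvalue $\lambda_0$ of $U_0(i\omega_0)$, with unit eigenvector $u$, such that:

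1. $u^\top u\ne0$, where the transpose is taken without conjugation.
2. For every integer $k\ge2$, the number $\lambda_0^k$ is not an eigenvalue of $U_0(ik\omega_0)$.

*Proof.* Write $S_\bullet=\frac{K-1}{2K}(I+\Sigma_\bullet)$, where $\Sigma_\bullet$ is the reflection of the plane that fixes $w_\bullet$. With $\varphi=\frac{K-1}{2K}\omega_0$, we have $U_0(i\omega_0)=e^{2i\varphi}Q(\varphi)$, where
$$Q(\varphi)=e^{i\varphi\Sigma_B}e^{i\varphi\Sigma_A}=\cos^2\!\varphi\,I+i\sin\varphi\cos\varphi\,(\Sigma_A+\Sigma_B)-\sin^2\!\varphi\;\Sigma_B\Sigma_A .$$
This matrix is unitary with determinant one. Since $\frac12\mathrm{tr}(\Sigma_B\Sigma_A)=2\chi^2-1$,
$$\tfrac12\mathrm{tr}\,Q(\varphi)=1-\chi^2+\chi^2\cos2\varphi .$$
For $\varphi\in(0,\pi/2)$ this number lies in $(-1,1)$. So $Q(\varphi)$ has distinct eigenvalues $e^{\pm i\psi}$, and we take $\lambda_0=e^{2i\varphi+i\psi}$.

If $u^\top u=0$, then $u$ is a multiple of $(1,\pm i)$, and hence an eigenvector of the rotation $\Sigma_B\Sigma_A$. It is then also an eigenvector of $\Sigma_A+\Sigma_B$. That matrix is real, symmetric and traceless, and it is nonzero because $\chi\ne0$. Its eigenvectors are therefore multiples of real vectors. This contradiction proves part 1.

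Part 2 fails at $k$ only if $\cos k\psi=\frac12\mathrm{tr}\,Q(k\varphi)$. With $\mathsf T_k$ the Chebyshev polynomial and $\rho=\cos2\varphi$, this reads
$$\mathsf T_k(1-\chi^2+\chi^2\rho)=1-\chi^2+\chi^2\,\mathsf T_k(\rho).$$
The leading coefficients in $\rho$ are $2^{k-1}\chi^{2k}$ and $2^{k-1}\chi^2$, which differ because $0<\chi<1$. Each $k$ thus excludes finitely many $\varphi\in(0,\pi/2)$. Choose $\varphi$ outside this countable set. ∎

By simplicity, $\lambda_0$ extends to a holomorphic eigenvalue $\lambda(h,\zeta)$ of $U_h(\zeta)$ near $(0,i\omega_0)$.

**Lemma C.3 (A weakly damped mode).** There is $\kappa>0$, depending only on $K$ and $\omega_0$, such that for all small $h$ some $\zeta^*=i\omega_0+O(h)$ satisfies
$$e^{-2\zeta^*/h}\lambda(h,\zeta^*)=1,\qquad |\mathrm{Re}\,\zeta^*|\le\kappa h^2 .$$

*Proof.* Fix a local branch of $\log\lambda$, and consider the map
$$\zeta\mapsto i\pi h\Big\lfloor\frac{\omega_0}{\pi h}\Big\rfloor+\frac h2\log\lambda(h,\zeta).$$
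On a fixed small disc around $i\omega_0$, it takes values within $O(h)$ of the center and has derivative $O(h)$. It therefore has a fixed point $\zeta^*$, which solves the stated equation. Since $|\lambda_0|=1$, we have $|\lambda(h,\zeta^*)|=1+O(h)$. Hence $\mathrm{Re}\,\zeta^*=\frac h2\log|\lambda(h,\zeta^*)|=O(h^2)$. ∎

### C.3 Linear Instability

Put $g_*=\frac\varepsilon2|u^\top u|>0$, and fix $b\ge1$ with $b\omega_0g_*>4\kappa$. For $g$ in the complex disc $\mathcal D=\{|g-g_*|\le g_*/2\}$ and odd $k$, define
$$\omega=\mathrm{Im}\,\zeta^*-\tfrac12bh^2\omega_0,\qquad s=\mathrm{Re}\,\zeta^*+\tfrac12bh^2\omega_0\,g,\qquad \zeta_k=s+ik\omega .$$
Then $\omega\to\omega_0$ as $h\to0$, and $s=O(h^2)$. Our choice of $b$ gives $\mathrm{Re}\,s>0$ on $\mathcal D$.

We seek a solution of (4)–(5) with $v_0=\sum_{k\text{ odd}}c_ke^{\zeta_k\sigma}$. In terms of $f_k=\zeta_kN_Bc_k$, equation (5) becomes
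$$Z_kf_k+\frac\varepsilon2\,(f_{k-2}+f_{k+2})=0,\qquad Z_k=I+\frac{(I-G(\zeta_k))N_B^{-1}}{bh\zeta_k}. \tag{7}$$

**Lemma C.4 (Bounds on the harmonics).** For all small $h$ and all $g\in\mathcal D$, every $Z_k$ is invertible, and $\|Z_k^{-1}\|\le2$ for $|k|\ge3$. As $h\to0$, uniformly on $\mathcal D$,
$$Z_1^{-1}\to\frac ig\,u\bar u^\top,\qquad Z_{-1}^{-1}\to-\frac ig\,\bar uu^\top,\qquad Z_{\pm3}^{-1}\to0 .$$

*Proof.* Since $Z_{-k}(g)=\overline{Z_k(\bar g)}$, we may assume $k>0$. Let
$$W_k=I+\frac{I-G(\zeta_k)}{bh\zeta_k},\qquad\text{so that}\qquad Z_k=(W_k+N_B-I)N_B^{-1}.$$
We will bound $W_k^{-1}$ uniformly. Since $N_B=I+O(h)$, it then follows that $Z_k^{-1}=W_k^{-1}+O(h)$ uniformly in $k$. Fix $k_0\ge3$, independent of $h$, such that $|\zeta_k|\ge8b$ for all $k>k_0$ and all small $h$.

*The case $k=1$.* Here $\zeta_1=\zeta^*+\frac12bh^2\omega_0(g-i)$. By (6) and Lemma C.3, one eigenvalue of $G(\zeta_1)$ is
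$$e^{-bh\omega_0(g-i)}\,\frac{\lambda(h,\zeta_1)}{\lambda(h,\zeta^*)}=1-bh\omega_0(g-i)+O(h^2).$$
Its spectral projector tends to $u\bar u^\top$, because $U_0(i\omega_0)$ is unitary. The corresponding eigenvalue of $W_1$ tends to $1+(g-i)/i=g/i$.

The other eigenvalue of $G(\zeta_1)$ has a limit different from one, so the other eigenvalue of $W_1$ tends to infinity. Thus $W_1^{-1}\to(i/g)\,u\bar u^\top$.

*The case $3\le k\le k_0$.* We have $e^{2i\omega/h}=e^{2\zeta^*/h+O(h)}\to\lambda_0$ and $s/h\to0$. By (6),
$$G(\zeta_k)\to\lambda_0^{-k}\,U_0(ik\omega_0).$$
By Lemma C.2, this limit does not have the eigenvalue one. Therefore
$$W_k^{-1}=bh\zeta_k\big((1+bh\zeta_k)I-G(\zeta_k)\big)^{-1}=O(h).$$

*The case $k>k_0$.* Put $X=bh|\zeta_k|$. We use that $|1+w|^2\ge1+|w|^2$ when $\mathrm{Re}\,w\ge0$. The matrices $N_\bullet$ are symmetric with eigenvalues in $[\frac12,1]$. Hence, by Bernoulli's inequality and $|\zeta_k|\ge8b$,
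$$\|G(\zeta_k)\|\le\Big(1+\frac{h^4|\zeta_k|^2}4\Big)^{-M}\le\frac1{1+h|\zeta_k|^2/4}\le\frac1{1+2X}\le\sqrt{1+X^2}-X .$$
Also $|1+bh\zeta_k|\ge\sqrt{1+X^2}$. It follows that
$$\|W_k^{-1}\|\le\frac X{|1+bh\zeta_k|-\|G(\zeta_k)\|}\le1 . \qquad∎$$

**Lemma C.5 (Resonance).** For all small $h$, system (1) with $\gamma=1$ and the rates (3) is unstable.

*Proof.* Write (7) as $f=\mathcal Kf$ on the space of summable sequences indexed by odd integers, where
$$(\mathcal Kf)_k=-\tfrac\varepsilon2Z_k^{-1}(f_{k-2}+f_{k+2}).$$
Split the indices into $\mathsf a=\{\pm1\}$ and $\mathsf b=\{|k|\ge3\}$, with the first subscript of a block denoting its rows. By Lemma C.4, $\|\mathcal K_{\mathsf{bb}}\|\le2\varepsilon\le\frac12$, the block $\mathcal K_{\mathsf{ab}}$ is bounded, and $\mathcal K_{\mathsf{ba}}\to0$.

Eliminating $f_{\mathsf b}$, we obtain a nonzero summable solution whenever the $4\times4$ determinant
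$$\Delta_h(g)=\det\!\big(I-\mathcal K_{\mathsf{aa}}-\mathcal K_{\mathsf{ab}}(I-\mathcal K_{\mathsf{bb}})^{-1}\mathcal K_{\mathsf{ba}}\big)$$
vanishes. This determinant is holomorphic in $g$, because the Neumann series converges uniformly. By Lemma C.4, uniformly on $\mathcal D$,
$$\Delta_h(g)=\det\!\Big(I-\frac{\varepsilon^2}4Z_1^{-1}Z_{-1}^{-1}\Big)+o(1)\;\longrightarrow\;1-\frac{\varepsilon^2|u^\top u|^2}{4g^2}=1-\frac{g_*^2}{g^2}.$$
Rouché's theorem gives a zero of $\Delta_h$ in $\mathcal D$ for all small $h$.

At this zero, $\sum_k|\zeta_k|\,\|c_k\|<\infty$. Define $v_1,\dots,v_{2M}$ from $v_0$ by solving (4) for each harmonic. Each step multiplies $c_k$ by a matrix of norm at most one, so all the series can be differentiated term by term. We obtain a nonzero solution of (4)–(5) with
$$v(\sigma+\pi/\omega)=-e^{s\pi/\omega}\,v(\sigma).$$
The coefficients have period $\pi/\omega$, and $\mathrm{Re}\,s>0$. Hence the period map has an eigenvalue of modulus greater than one. ∎

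Fix such an $h$, small enough that $0<\Omega\le1$. The matrix $C_0$ is continuous in $\gamma$, and $I-P\otimes C_0$ is invertible for $\gamma\le1$. So $p^*$ and the period map of (1) are continuous in $\gamma$. We can therefore choose $\gamma_0<1$ such that the following hold for $\gamma\in[\gamma_0,1]$:

- (a) $p^*$ has positive entries on $\mathcal X$, and (1) is unstable.
- (b) The diagonal entries of $C_0$ are at least $3/4$. In particular, $C_0$ is invertible.
- (c) If $K=3$, then $z^\top p^*(x)\ne1$ for all $x$. At $\gamma=1$ these means are $1\pm h/3$.

### C.4 Proofs for the Unstable Regime

Fix $\gamma\in[\gamma_0,1)$. Write (1) as $\dot y=A(\tau)y$ on $H^{\mathcal X}$, with period $T=2\pi/\Omega$ and solution maps $\Phi(\tau',\tau)$. Given $(\beta_t)$, define the schedule by $\tau_0=0$ and
$$d_t(x)=\frac{a_x(\tau_t)}{\sum_{x'}a_{x'}(\tau_t)},\qquad \tau_{t+1}=\tau_t+\frac{\beta_t}{\sum_{x'}a_{x'}(\tau_t)} . \tag{8}$$
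The first bound in (2) follows from (3). For the second, $|\dot a_0|\le2\varepsilon$ and $\tau_{t+1}-\tau_t\le\beta_t/(2M)$, while the sampling distribution is $(1/M)$-Lipschitz in $a_0$ for the $\ell_1$ norm.

We first show that changing a single terminal reward excites an unstable direction.

**Lemma C.6 (Robust growth).** There are $\tau^\circ\ge0$, atom indices $j\ne j'$ and $\eta>0$ with the following property. Let $\Phi=\Phi(\tau^\circ+T,\tau^\circ)$, and let $y^\circ$ equal $e_j-e_{j'}$ at state $1$ and zero elsewhere. If $\|y-y^\circ\|\le\eta$ and $\|\Phi_n-\Phi\|\le\eta$ for all $n$, then $\|\Phi_n\cdots\Phi_1y\|\to\infty$.

*Proof.* By (a), the adjoint equation $\dot\ell=-A^\top\ell$ has a nonzero complex solution with $\ell(\tau+T)=\Lambda^{-1}\ell(\tau)$ and $|\Lambda|>1$. With indices modulo $2M+1$, its components satisfy
$$\dot\ell_m=-A_{m,m}^\top\ell_m-A_{m+1,m}^\top\ell_{m+1}.$$
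The block $A_{m+1,m}=a_{m+1}P(m+1,m)C_0J_m$ is invertible on $H$ by (a) and (b). So if $\ell_1$ vanished identically, every component would vanish.

The vectors $e_j-e_{j'}$ span $H$. We can therefore choose $\tau^\circ,j,j'$ with $\ell(\tau^\circ)^\top y^\circ\ne0$. Since $\ell^\top y$ is constant along solutions,
$$\ell(\tau^\circ)^\top\Phi^ny^\circ=\Lambda^n\,\ell(\tau^\circ)^\top y^\circ . \tag{9}$$

Decompose $y=y_++y_-$ along the invariant subspaces of $\Phi$ for eigenvalues of modulus greater than one and at most one. In suitable norms, $\|\Phi y_+\|\ge\rho_+\|y_+\|$ and $\|\Phi y_-\|\le\rho_-\|y_-\|$, with $1<\rho_-<\rho_+$. Every matrix close enough to $\Phi$ then preserves the cone $\{\|y_-\|\le\|y_+\|\}$, and on it expands $\|y_+\|$ by a fixed factor greater than one.

By (9), $y^\circ_+\ne0$. Hence some $\Phi^{n_0}y^\circ$ lies in the interior of this cone. For small $\eta$, so does $\Phi_{n_0}\cdots\Phi_1y$. ∎

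**Lemma C.7 (Almost sure escape).** There is $\delta>0$, independent of $(\beta_t)$ and $\theta_0$, such that $\limsup_t\|p_t-p^*\|\ge\delta$ almost surely under (8).

*Proof.* Implicit constants in this proof depend only on the ring, $\gamma$ and the rates.

*Linearizing the sampled update.* Let $\hat A_t$ be the Jacobian at the fixed point of the update direction at step $t$. Thus $\hat A_ty$ vanishes outside $x_t$, and at $x_t$ it equals $C_0J_{x_t'}y(x_t')-J_{x_t}y(x_t)$, with $y(\bot)=0$. These matrices are independent and bounded, and
$$\beta_t\,\mathbb E\hat A_t=(\tau_{t+1}-\tau_t)A(\tau_t).$$
Hence the tails $\Xi_t=\sum_{l\ge t}\beta_l(\hat A_l-\mathbb E\hat A_l)$ almost surely exist and tend to zero. It suffices to show that, for every $t_0$, the event
$$\mathcal E=\{\|p_t-p^*\|\le\delta\text{ and }\|\Xi_t\|\le\delta\text{ for all }t\ge t_0\}$$
has probability zero.

*Comparing two runs.* Consider two sample sequences in $\mathcal E$ that agree from some time $t\ge t_0$ onward, and let $y_l$ be the difference of their logits. By (a), for small $\delta$ both sets of logits stay within $O(\delta)$ of the centered logits of $p^*$. In particular, $y_l$ is bounded. Integrating the softmax Jacobian along the segment between them gives
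$$y_{l+1}=\big(I+\beta_l(\hat A_l+E_l)\big)y_l,\qquad \|E_l\|=O(\delta)\qquad(l\ge t).$$

Take a window of steps that starts at $t'\ge t$ and has $\tau$-length at most $2T$. Let $\Pi_l$ be the product of these matrices over the steps $t',\dots,l-1$. The stepsizes in the window sum to $O(1)$, so $\Pi_l$ is bounded and has bounded total variation. Summation by parts then bounds the partial sums of $(\Xi_l-\Xi_{l+1})\Pi_l$ by $O(\delta)$. Therefore
$$\Pi_l=I+\sum_{m=t'}^{l-1}(\tau_{m+1}-\tau_m)A(\tau_m)\Pi_m+O(\delta).$$
The map $\Phi(\tau_l,\tau_{t'})$ satisfies the same relation with error $O(\sup_{m\ge t'}\beta_m)$. The discrete Grönwall inequality yields
$$\|\Pi_l-\Phi(\tau_l,\tau_{t'})\|=O\Big(\delta+\sup_{m\ge t'}\beta_m\Big).$$

For $n\ge1$, let $t_n$ be the first step with $\tau_{t_n}\ge\tau^\circ+nT$. Fix $\delta$ small enough. Then, for all $n$ beyond a deterministic threshold, the product over the steps $t_n,\dots,t_{n+1}-1$ is within $\eta$ of $\Phi$.

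*Changing one reward.* Take such an $n$ with $t_n>t_0$. Consider two sample sequences that differ only at step $t_n-1$. At that step both sample state $1$ and terminate, one with reward $z_j$ and the other with reward $z_{j'}$. Then $y_{t_n}=\beta_{t_n-1}y^\circ$. If both sequences belonged to $\mathcal E$, Lemma C.6 would make $y_l$ unbounded. So at most one of them does.

Each of these two outcomes has probability at least some $c>0$ that does not depend on $n$. Let $\mathcal F_t$ be generated by the samples before step $t$. Independence and Fubini's theorem give
$$\mathbb P(\mathcal E\mid\mathcal F_{t_n-1})\le1-c\qquad\text{for all large }n.$$
By Lévy's zero–one law, the left side tends almost surely to $\mathbb 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=0$. ∎

The same proof applies when $\bot$ has its own logits and is sampled with weight $a_\bot=1$. The two runs have identical predictions at $\bot$, so the recursion for $y_l$ on the ring is unchanged. On $\mathcal E$ we have $p_t(\bot)=e_1+O(\delta)$. The initial difference is therefore $\beta_{t_n-1}(y^\circ+O(\delta))$, which Lemma C.6 allows.

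**Lemma C.8 (Possible limits).** Almost surely, if $(p_t)$ converges, then its limit is $p^*$.

*Proof.* Suppose $p_t\to\bar p$. Fix $x$ and put $D=(\mathcal T\bar p-\bar p)(x)$. By Lemma B.1,
$$\theta_t(x)\Big/\sum_{l<t}\beta_ld_l(x)\to D .$$
If $D\ne0$, then $D_j<0<D_{j'}$ for some $j,j'$, since $D$ sums to zero. This forces $\bar p_j(x)=0$. But then $D_j=(\mathcal T\bar p)_j(x)\ge0$, a contradiction. So $\mathcal T\bar p=\bar p$. ∎

**Lemma C.9 (Expected returns).** Let $K=3$, and let $V(x)$ be the expected return from $x$. Almost surely, if $z^\top p_t(x)\to V(x)$ for all $x$, then $(p_t)$ converges.

*Proof.* No target is clipped, so $z^\top(\mathcal Tp)(x)=\mathbb E[r+\gamma z^\top p(x')\mid x]$. In particular, $V(x)=z^\top p^*(x)$.

Let $\bar p$ be a limit point of $(p_t)$. Fix $x$ and put $D=(\mathcal T\bar p-\bar p)(x)$. The means of $\bar p$ equal $V$, so $\mathbf 1^\top D=z^\top D=0$. Thus $D=c\,(1,-2,1)$ for some $c\in\mathbb R$.

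Let $t\to\infty$ along a subsequence with $p_t\to\bar p$. For small $\rho>0$, let $t'$ be the first step with $\sum_{l=t}^{t'-1}\beta_ld_l(x)\ge\rho$. All logits move by $O(\rho)$ in this window, so Lemma B.1 gives
$$z^\top\big(p_{t'}(x)-p_t(x)\big)=\rho\,z^\top J(\bar p(x))D+O(\rho^2)+o(1).$$
The left side tends to zero. Dividing by $\rho$ and letting $\rho\to0$, we obtain
$$0=z^\top J(\bar p(x))D=\sum_j\bar p_j(x)\big(z_j-V(x)\big)D_j=3c\,\bar p_2(x)\big(V(x)-1\big).$$

By (c), each state satisfies $\bar p_2(x)=0$ or $\bar p(x)=(\mathcal T\bar p)(x)$. At a state of the first kind, $\bar p(x)$ is determined by its mean. Once the set of such states is given, the linear equations at the other states have a unique solution, because every principal submatrix of $P$ has spectral radius less than one.

Hence $(p_t)$ has finitely many limit points. Since it is bounded and $p_{t+1}-p_t\to0$, it converges. ∎

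### Proof of Theorem 3.1

Take the ring and $\gamma_0$ from Appendix C.3, and the schedule (8). Part 1 is Lemma C.7. Part 2 follows from part 1 and Lemma C.8. Part 3 follows from part 2 and Lemma C.9. ∎

### C.5 Proofs for the Stable Regime

**Lemma C.10 (Bounded logits).** On the ring, under independent sampling, $(\theta_t)$ is almost surely bounded.

*Proof.* Suppose that all entries of $q_t=(\mathcal Tp_t)(x)$ are at least $c>0$ for all large $t$. Since $F_t(x)$ sums to zero,
$$\langle\theta_t(x),F_t(x)\rangle=\langle\log p_t(x),\,q_t-p_t(x)\rangle\le\log K+c\log\min_jp_{t,j}(x).$$
The logits are centered, so the right side is at most $-1$ when $\|\theta_t(x)\|$ is large. For $L_t=\|\tilde\theta_t(x)\|^2$, Lemma B.1 gives
$$L_{t+1}=L_t+2\beta_td_t(x)\big(\langle\theta_t(x),F_t(x)\rangle+o(1)\big).$$
By Lemma B.2, $\theta_t(x)$ is bounded. The entries of $p_t(x)$ are therefore bounded away from zero.

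The hypothesis holds at state $1$, where $q_t\ge h\nu_A$. It passes from each state $m$ to $m+1$ modulo $2M+1$, because (b) gives $(\mathcal Tp_t)(m+1)\ge\frac34P(m+1,m)\,p_t(m)$ entrywise. ∎

### Proof of Theorem 3.2

Let $\theta^*$ be the centered logits of $p^*$, and put $D_t(x)=\mathrm{KL}(p_t(x)\,\|\,p^*(x))$. With $q=(\mathcal Tp_t)(x)$,
$$\begin{aligned}\langle\theta_t(x)-\theta^*(x),F_t(x)\rangle&=\mathrm{KL}(q\,\|\,p^*(x))-\mathrm{KL}(q\,\|\,p_t(x))-D_t(x)\\&\le(PD_t)(x)-D_t(x).\end{aligned}$$
The inequality uses $p^*=\mathcal Tp^*$, the joint convexity of relative entropy, and the data-processing inequality for $C_0$. Terminal transitions contribute the same component to $q$ and to $p^*(x)$.

Let $\pi^\top=\mathbf 1^\top(I-P)^{-1}$, which has positive entries, and define
$$L_t=\sum_x\frac{\pi(x)}{2d_t(x)}\,\|\tilde\theta_t(x)-\theta^*(x)\|^2 .$$
By Lemma C.10 and the hypothesis on $d_t$, replacing $d_t$ by $d_{t+1}$ changes this sum by $o(\beta_t)$. Lemma B.1 and the identity $\pi^\top(P-I)=-\mathbf 1^\top$ now give
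$$L_{t+1}\le L_t-\beta_t\Big(\sum_xD_t(x)+o(1)\Big).$$
For each $R>0$, the sum $\sum_xD_t(x)$ is bounded away from zero at all large $t$ with $L_t>R$. Lemma B.2 yields $L_t\to0$, and hence $p_t\to p^*$. ∎
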